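# Necessary and sufficient conditions for oracle equivalence in sparse bridge estimation

Claude

*Autonomous unpublished manuscript*

The sparse Bridge estimator of Kwon, Kim and Choi coincides asymptotically with the oracle Bridge estimator when the design is well conditioned, there are fewer variables than observations, and the shrinkage is small. We characterize this equivalence for an arbitrary design with normalized columns and every Bridge exponent $\nu\ge1$. The equivalence holds, stably under small changes of the penalty levels, if and only if two deterministic indices lie on opposite sides of the squared penalty level. No eigenvalue condition is needed, and even the true model may be larger than the sample size. As consequences, we extend the original theorem to exponentially many variables, find the optimal exponent in its shrinkage condition, and show that any fixed multiple greater than one of the universal penalty level can be used. For Gaussian designs we determine the local and global thresholds up to constants. They differ, because dense models can defeat the oracle while it is still a local minimizer.

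AMS 2000 subject classifications: Primary 62J05; secondary 62J07.

Keywords and phrases: Bridge, Collinearity, Global optimality, Oracle property, Variable selection.

## 1. INTRODUCTION

Suppose that a response $\mathbf y\in\mathbb R^n$ follows the linear model

$$\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\varepsilon,$$

with design $\mathbf X=(X_1,\ldots,X_p)$, error $\boldsymbol\varepsilon$, and true model $S=\{j:\beta_j^*\ne0\}$ of size $1\le q<p$. For $\nu\ge1$ and $\gamma\ge0$, the Bridge criterion [4] is

$$F(\boldsymbol\beta)=\|\mathbf y-\mathbf X\boldsymbol\beta\|_2^2/2n+\gamma\|\boldsymbol\beta\|_\nu^\nu .$$

An oracle Bridge estimator $\hat{\boldsymbol\beta}^{oB,\gamma}$ minimizes $F$ over the vectors supported on $S$.

Kwon, Kim and Choi [10] modified the Bridge penalty near the origin, using a second parameter $\lambda$. Their Theorem 3.3 states that $\hat{\boldsymbol\beta}^{oB,\gamma}$ is a local and global minimizer of the modified criterion with probability tending to one. It assumes $p<n$, bounded coefficients, eigenvalues of $\mathbf X'\mathbf X/n$ bounded away from zero and infinity, $\lambda\to0$, and

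$$(p/n)^{1/2}\ll\lambda\ll\min_{j\in S}|\beta_j^*|,\qquad \gamma q^{\max(1/2,\,1-1/\nu)}\ll\lambda. \tag{1}$$

These assumptions exclude strong collinearity, which is a main reason for shrinking.

Related results are available for $p>n$. The moderately clipped Lasso [11] treats $\nu=1$, and the Mnet [8] attains the oracle Ridge estimator under convexity conditions that tie the concavity of the penalty to the ridge parameter and the design. Without shrinkage, the Scad [3] and Mcp [18] estimators have been analyzed under sparse eigenvalue, invertibility or restricted strong convexity conditions [9, 12, 19]. These are sufficient conditions. Best subset selection needs only a separation between the true model and its competitors, and so does the truncated $\ell_1$-penalty with a small enough truncation parameter [5, 16]. Guo, Zhu and Fan [5] noted that sufficient and nearly necessary conditions were missing for nonconvex penalties.

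In this paper we give such conditions for the global oracle property of the whole sparse Bridge family, which includes the Mcp. The main result, Theorem 3.3, is a necessary and sufficient condition that applies to every design with normalized columns. It rests on a comparison of the nonconvex problem with subset selection by random rounding. The rounding is Maurey's empirical method [15], which Oliveira [13] used to pass from sparse to restricted eigenvalues. For a sufficiently concave Mcp, an exact correspondence with the $\ell_0$-penalty was found in [17].

Section 2 defines the estimator and the two indices. Section 3 presents the characterization, and Section 4 works it out for three classes of designs. Section 5 concludes, and all proofs are in the Appendix.

## 2. SPARSE BRIDGE ESTIMATION

### 2.1 Definition and decomposition

Fix $\nu\ge1$ and $a>0$. Let $\lambda>\gamma\ge0$ and $T=a(\lambda-\gamma)$, and assume as in [10] that $\lambda_*=\lambda-\gamma\nu T^{\nu-1}\ge0$. The sparse Bridge penalty is determined by $J^{\gamma,\lambda}(0)=0$ and

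$$\nabla J^{\gamma,\lambda}(t)=\{\lambda-\lambda_*(t/T)^\nu\}I(t<T)+\gamma\nu t^{\nu-1}I(t\ge T).$$

Write $J^{\gamma,\lambda}(t)=\gamma t^\nu+h(t)$. Then

$$\nabla h(t)=\big[\lambda_*\{1-(t/T)^\nu\}+\gamma\nu(T^{\nu-1}-t^{\nu-1})\big]I(t<T). \tag{2}$$

Hence $h$ is concave, nondecreasing and differentiable on $(0,\infty)$. On $[T,\infty)$ it equals its *height* $\kappa=(\nu\lambda T-\gamma T^\nu)/(\nu+1)$, and

$$\kappa\min(1,t/T)\le h(t)\le\kappa I(t>0). \tag{3}$$

We allow each variable its own level $\lambda_j$, with corresponding $T_j$, $h_j$ and $\kappa_j$. The sparse Bridge estimator minimizes

$$\mathcal Q(\boldsymbol\beta)=F(\boldsymbol\beta)+\sum_{j=1}^ph_j(|\beta_j|)$$

over all of $\mathbb R^p$. The common level $\lambda_j=\lambda$ gives the estimator of [10]. Let $\mathcal E$ be the event that *$\mathcal Q$ has exactly one global minimizer, and it is an oracle Bridge estimator with support $S$*. Both conclusions of Theorem 3.3 of [10] follow from $\mathbf P(\mathcal E)\to1$.

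### 2.2 Inclusion and exclusion indices

For $M\subset\{1,\ldots,p\}$, let $V(M)$ be the minimum of $F$ over the vectors supported on $M$. Put $\ell_M=|S\setminus M|$ and $m_M=|M\setminus S|$. For $K\ge0$, define

$$B=\max_{M\supsetneq S}\frac{V(S)-V(M)}{m_M},\qquad A_K=\min_{M:\ \ell_M\ge1,\ m_M\le K\ell_M}\frac{V(M)-V(M\cup S)}{\ell_M}. \tag{4}$$

Neither index involves $\lambda$ or $a$.

- The inclusion index $B$ is the largest gain per variable from adding irrelevant variables.
- The exclusion index $A_K$ is the smallest loss per variable from deleting relevant variables, when $K$ substitutes are allowed for each one deleted.

Suppose that $\nu=1$ or $\gamma=0$, and that $\mathbf X_S$ has dependent columns. Along a null direction of $\mathbf X_S$, the function $F$ is affine until a coordinate vanishes. Hence some oracle Bridge estimator has a zero coordinate in $S$, and $A_K=0$. In all other cases $F$ is strictly convex on the vectors supported on $S$. Thus $A_K>0$ implies that the oracle Bridge estimator is unique.

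## 3. THEORETICAL PROPERTIES

The design is deterministic except in Section 4.3, and $p,q,\boldsymbol\beta^*,\gamma,\lambda$ may depend on $n$. We use the following conditions, where $b_0$ and $\sigma_0$ are positive constants.

(*C*1) $\max_{1\le j\le p}\|X_j\|_2^2/n\le b_0$.

(*C*2) $\lambda=O(1)$ and $\gamma/\lambda\to0$.

(*E*1) $E\boldsymbol\varepsilon=0$ and $\mathrm{Cov}(\boldsymbol\varepsilon)=\sigma_0^2I$.

(*E*2) $E\exp(\mathbf u'\boldsymbol\varepsilon)\le\exp(\sigma_0^2\|\mathbf u\|_2^2/2)$ for all $\mathbf u\in\mathbb R^n$.

(*E*3) $\boldsymbol\varepsilon\sim N(0,\sigma_0^2I)$.

The assumptions of [10] imply (*C*1), (*C*2) and (*E*1). The three error conditions are alternatives. We set $r_n=\{\mathrm{rank}(\mathbf X)/n\}^{1/2}$ when working under (*E*1), and $r_n=(\log p/n)^{1/2}$ under (*E*2) or (*E*3).

### 3.1 Asymptotic properties of the indices

Let $\bar B$ and $\bar A_K$ be the indices (4) computed from a deterministic function $\bar V$, chosen in one of three cases.

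(i) (*E*1) holds, and $\bar V(M)$ is the value of $V(M)$ at $\boldsymbol\varepsilon=0$.

(ii) (*E*2) holds, $\nu=2$ or $\gamma=0$, and $\bar V$ is as in (i).

(iii) (*E*3) holds, and $\bar V(M)=EV(M)$.

**Theorem 3.1.** *Let*

$$\Delta=\max\Big\{|B^{1/2}-\bar B^{1/2}|,\ \sup_{K\ge0}(1+K)^{-1/2}|A_K^{1/2}-\bar A_K^{1/2}|\Big\}.$$

*In case* (i), $E\Delta^2\le\sigma_0^2r_n^2/2$. *In cases* (ii) *and* (iii), *for every* $x\ge1$,

$$\mathbf P\Big((2n)^{1/2}\Delta>\sigma_0\big[1+\{2(\log p+x)\}^{1/2}\big]\Big)\le4e^{-x}.$$

*In each case* $\Delta=O_p(r_n)$.

The second bound is free of $q$, $\gamma$, $\boldsymbol\beta^*$ and the design. In particular, the oracle Bridge estimator need not be consistent.

### 3.2 Equivalence between the oracle Bridge and sparse Bridge estimators

We begin with a statement that holds for every $n$ and every $\mathbf y$.

**Theorem 3.2.**

(a) (Necessity) *On $\mathcal E$, for every $K\ge0$,*

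$$B\le\max_{j\notin S}\kappa_j,\qquad A_K\ge\min_{j\in S}\kappa_j-K\max_{j\notin S}\kappa_j.$$

(b) (Sufficiency) *Assume* (*C*1). *Suppose that $\kappa\le\kappa_j\le K_0\kappa$ for some $\kappa>0$ and all $j$, and let $K>K_0$. There are $c_1,C_1>0$, depending only on $(a,\nu,b_0,K_0,K)$, such that $\mathcal E$ occurs whenever*

$$B\le c_1\kappa\quad\text{and}\quad A_K\ge C_1\kappa.$$

For a common level, the two parts differ only in their constants and in whether $K$ is below or above one.

The conditions (1) are unaffected when $\lambda$ is multiplied by a constant. It is also natural to ask that the conclusion survive small differences between the levels of the variables. We therefore call the oracle equivalence *stable* if there is a $\delta>0$ with the following property: for every $c>0$, we have $\mathbf P(\mathcal E)\to1$ for all deterministic levels satisfying $c\lambda\le\lambda_j\le(1+\delta)c\lambda$. This includes the common level $\lambda_j=\lambda$.

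**Theorem 3.3.** *Assume* (*C*1), (*C*2), *one of the cases* (i)–(iii), *and $\lambda/r_n\to\infty$. The oracle equivalence is stable if and only if*

$$\bar B/\lambda^2\to0\quad\text{and}\quad\bar A_K/\lambda^2\to\infty\ \text{ for some fixed }K>1. \tag{5}$$

*If one requires $\mathbf P(\mathcal E)\to1$ only for the common levels $\lambda_j=c\lambda$, $c>0$, then both limits remain necessary, for every fixed $K<1$.*

No value $K<1$ is sufficient. For example, let $S=\{1\}$, $X_2=X_1$ and $\gamma=0$. The minimizer is never unique with support $S$, but $A_K$ ignores $X_2$ when $K<1$.

The universal level $\sigma_0(2\log p/n)^{1/2}$ was suggested in [10], although it lies outside (1). The next theorem reaches it with the exact constant.

**Theorem 3.4.** *Assume* (*C*1) *with $b_0=1$,* (*C*2), *case* (ii) *or* (iii), *$a\ge1$ and $p\to\infty$. Use the common level $\lambda=\tau\sigma_0(2\log p/n)^{1/2}$ with fixed $\tau>1$, and fix $K>\tau/(\tau-1)$. There is a $C=C(a,\nu,\tau,K)$ such that $\mathbf P(\mathcal E)\to1$ whenever $\bar B=o(\lambda^2)$ and $\bar A_K\ge C\lambda^2$.*

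No $\tau<1$ works. For an orthonormal design with Gaussian errors and $q=1$, some irrelevant variable then has $|X_j'\mathbf y|/n>\lambda$ with probability tending to one.

**Remark 1.** Let $\Pi_M$ be the projection onto the span of $\mathbf X_M$. In case (ii) with $\gamma=0$, we have $\bar B=0$, and $\bar A_K$ is a minimum of $\|(I-\Pi_M)\mathbf X\boldsymbol\beta^*\|_2^2/(2n\ell_M)$. This is a separation of the kind used for best subset selection in [5, 16]. Hence the Mcp with any fixed concavity needs only such a separation, of order $\log p/n$, and none of the design conditions of [9, 12, 19].

## 4. EXAMPLES

### 4.1 Designs with a lower sparse eigenvalue

For $k\in[0,\infty]$, let $\rho(k)$ be the infimum of $\|\mathbf X\mathbf u\|_2^2/n$ over the unit vectors with at most $k$ nonzero coordinates outside $S$.

**Theorem 4.1.** *Assume* (*C*1), (*C*2), *either* (*E*1) *or* (*E*2), *and $r_n\ll\lambda\ll\min_{j\in S}|\beta_j^*|$. Suppose that $\rho(k_n)\ge\rho_0$ for some $k_n\in[Kq,\infty]$, where $K>1$ and $\rho_0>0$ are fixed. The oracle equivalence is stable provided*

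$$\gamma\Big(\sum_{j\in S}|\beta_j^*|^{2\nu-2}\Big)^{1/2}=o(\lambda)\quad\text{and}\quad\gamma\|\boldsymbol\beta^*\|_\nu^\nu/k_n=o(\lambda^2). \tag{6}$$

Under the assumptions of [10] we may take $k_n=\infty$, and (6) follows from $\gamma q^{1/2}=o(\lambda)$. So Theorem 4.1 contains Theorem 3.3 of [10], and lowers its exponent from $1-1/\nu$ to $1/2$ for every $\nu>2$. Under (*E*2) it also replaces $p$ by $\log p$.

**Remark 2.** Neither order in (6) can be improved in general. In both examples below, the errors are Gaussian, $\beta_j^*=1$ on $S$, and $r_n+\gamma\ll\lambda\to0$. Then $\hat\beta_j^{oB,\gamma}=1+o_p(1)$ uniformly on $S$.

First, let $p=q+1\le n$, $\mathbf X_S'\mathbf X_S/n=I$, $\|X_p\|_2^2=n$, and $X_p'X_j/n=1/(2q^{1/2})$ for $j\in S$. The eigenvalues of $\mathbf X'\mathbf X/n$ lie in $[1/2,3/2]$. The score $X_p'(\mathbf y-\mathbf X\hat{\boldsymbol\beta}^{oB,\gamma})/n$ equals $\gamma\nu q^{1/2}\{1+o_p(1)\}/2+O_p(n^{-1/2})$. Hence even local optimality fails when $\gamma q^{1/2}\ge3\lambda$.

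Second, let $\nu=2$ and $S=\{1\}$. Let $X_2,\ldots,X_{2k+1}$ be orthogonal with squared norm $n$, and let $X_1=(2k)^{-1/2}\sum_{j>1}X_j$. Then $\rho(k)=1-2^{-1/2}$. Moving half of the fit to the irrelevant columns halves the Ridge penalty, so $B\ge\gamma\{1+o_p(1)\}/(4k)$. By Theorem 3.2(a), $\mathbf P(\mathcal E)\to0$ if $\gamma/k\gg\lambda^2$.

### 4.2 Singular designs

For $\nu=2$ and $\gamma>0$, let $\bar{\mathbf b}$ be the oracle Ridge estimator at $\boldsymbol\varepsilon=0$, and let $\bar z_j=X_j'\mathbf X(\boldsymbol\beta^*-\bar{\mathbf b})/n$.

**Theorem 4.2.** *Let $\nu=2$ and $\gamma>0$. Assume* (*C*1), (*C*2) *and* (*E*2). *The oracle equivalence is stable provided*

$$r_n+\gamma^{-1/2}\max_{j\notin S}|\bar z_j|\ll\lambda\ll\gamma^{1/2}\min_{j\in S}|\bar b_j|.$$

This condition resembles the certificate for exactness of the Boolean relaxation in [14]. Here it is imposed only on the noiseless problem, and the noise contributes $r_n$ without a factor $\gamma^{-1/2}$.

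For an example, let $\beta_j^*=1$ on $S$, and let the rows of $\mathbf X_S'\mathbf X_S/n$ have a common sum $\mu\asymp q$. Suppose that the cosines between the irrelevant columns and $\mathbf X\boldsymbol\beta^*$ are at most $\eta_n\to0$ in absolute value, and that $\log p=o(n)$. Then $\bar b_j=\mu/(\mu+2\gamma)$ on $S$ and $\bar z_j=O(\eta_n\gamma)$ off $S$. The theorem applies with $\lambda=s_n^2$ and $\gamma=s_n^3$ if $s_n\to0$ slowly enough.

This example permits $q>n$. In that case $\mathcal E$ is impossible for $\nu=1$ or $\gamma=0$, by Section 2.2 and Theorem 3.2(a).

### 4.3 Gaussian designs

For $\nu>1$, put $\nu^*=\nu/(\nu-1)$, $L=\log(p/n)$ and

$$\omega=\min\{q/n,\ (qL/n)^{\nu^*/2}\}.$$

**Theorem 4.3.** *Let $\nu>1$, let $\mathbf X$ have independent $N(0,1)$ entries, and let $\boldsymbol\varepsilon$ be independent of $\mathbf X$ and satisfy* (*E*3). *Use the common level $\lambda$. For positive constants $d,d_1,d_2,\xi$, assume that*

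$$q=o(n),\qquad4n\le p\le n^d,\qquad d_1\le|\beta_j^*|\le d_2\ \ (j\in S),\qquad2\gamma\le\lambda\le n^{-\xi}.$$

*Define*

$$\Lambda_{\rm loc}^2=(\sigma_0^2+\gamma^2q)\frac{\log p}{n},\qquad\Lambda_{\rm glo}^2=\sigma_0^2\frac{\log p}{n}+\gamma\omega.$$

*There are constants $0<c<C$ for which the following hold.*

(a) (Local optimality) *The probability that $\hat{\boldsymbol\beta}^{oB,\gamma}$ is a local minimizer of $\mathcal Q$ tends to one if $\lambda\ge C\Lambda_{\rm loc}$, and to zero if $\lambda\le c\Lambda_{\rm loc}$.*

(b) (Global optimality) *$\mathbf P(\mathcal E)$ tends to one if $\lambda\ge C\Lambda_{\rm glo}$, and to zero if $\lambda\le c\Lambda_{\rm glo}$.*

The theorem does not need the usual restriction $q\log p=O(n)$. The term $\gamma\omega$ comes from models with $2n$ irrelevant variables that reproduce the oracle fit at a smaller Bridge penalty.

For instance, take $\nu=2$, $p=n^2$, $q\asymp n^{0.9}$ and $\lambda=n^{-0.4}$. Local optimality holds for all $\gamma\le\lambda/2$, and global optimality is lost at $\gamma\asymp n^{-0.7}$. The second condition in (1) would require $\gamma=o(n^{-0.85})$.

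## 5. CONCLUDING REMARK

The equivalence of the sparse Bridge and oracle Bridge estimators is governed by the inclusion and exclusion indices. Eigenvalue conditions are one way of bounding these indices, and with Ridge shrinkage the equivalence can hold even when $\mathbf X_S$ is singular.

The exact characterization concerns stable equivalence. At a single penalty level, Theorems 3.2 and 4.3 leave constant factors undetermined, and Theorem 3.2 does not decide the borderline $K=1$. The results describe minimizers of the criterion. They do not guarantee that the convex-concave algorithm of [10] finds the global one.

## APPENDIX

We write $\hat{\mathbf b}$ for an oracle Bridge estimator. Lipschitz dependence on the noise was used in [1] to study prediction errors under convex penalties. We need a version for differences of optimal values.

**Lemma 1.** *For $M\subset N$, the function $f(\mathbf y)=[2n\{V(M)-V(N)\}]^{1/2}$ is 1-Lipschitz. It depends on $\mathbf y$ only through $\Pi_N\mathbf y$.*

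*Proof.* Let $\mathbf b^M$ attain $V(M)$. As a function of $\mathbf y$, $nV(M)$ is the Moreau envelope of a closed convex function of the fitted vector. It is therefore continuously differentiable, with gradient $\mathbf y-\mathbf X\mathbf b^M$. So $D=n\{V(M)-V(N)\}$ has gradient $\mathbf X(\mathbf b^N-\mathbf b^M)$.

The function $F(\boldsymbol\beta)-\|\mathbf X(\boldsymbol\beta-\mathbf b^N)\|_2^2/2n$ is convex and has the same subdifferential as $F$ at $\mathbf b^N$. Hence $\mathbf b^N$ minimizes it among the vectors supported on $N$. Evaluating it at $\mathbf b^M$ gives $\|\nabla D\|_2^2\le2D$. Thus $(2D+s)^{1/2}$ is 1-Lipschitz for each $s>0$, and we let $s\to0$. Finally, the term $\|(I-\Pi_N)\mathbf y\|_2^2$ cancels in $D$. □

*Proof of Theorem 3.1.* To each $M\ne S$ attach the pair $(S,M)$ if $M\supset S$, and the pair $(M,M\cup S)$ otherwise. Let $f_M$ be the function of Lemma 1 for this pair, and let $\bar f_M$ be its counterpart computed from $\bar V$. Put $k_M=\ell_M+m_M$. In (4), we have $k_M=m_M$ for $B$ and $k_M\le(1+K)\ell_M$ for $A_K$. Hence

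$$(2n)^{1/2}\Delta\le\max_{M\ne S}k_M^{-1/2}|f_M-\bar f_M|.$$

In case (i), Lemma 1 bounds the right side by $\|\Pi_{\{1,\ldots,p\}}\boldsymbol\varepsilon\|_2$, whose second moment is $\sigma_0^2\,\mathrm{rank}(\mathbf X)$.

In the other cases we claim that, for $t>0$,

$$\mathbf P\big(|f_M-\bar f_M|>\sigma_0\{k_M^{1/2}+(2t)^{1/2}\}\big)\le2e^{-t}. \tag{7}$$

In case (iii), $\bar f_M=(Ef_M^2)^{1/2}$. The Gaussian Poincaré and concentration inequalities [2] give $\mathrm{Var}(f_M)\le\sigma_0^2$ and $\mathbf P(|f_M-Ef_M|>\sigma_0(2t)^{1/2})\le2e^{-t}$. The first implies $0\le\bar f_M-Ef_M\le\sigma_0$, so (7) follows.

In case (ii), $2nV(M)$ equals $\mathbf y'(I-\Pi_M)\mathbf y$ if $\gamma=0$, and $\mathbf y'\{I+\mathbf X_M\mathbf X_M'/(2n\gamma)\}^{-1}\mathbf y$ otherwise. So $f_M^2=\mathbf y'G\mathbf y$ with $0\preceq G\preceq I$ and $\mathrm{rank}(G)\le k_M$. Hence $|f_M-\bar f_M|\le\|\Pi\boldsymbol\varepsilon\|_2$ for a fixed projection $\Pi$ of rank at most $k_M$. Under (*E*2), every fixed projection of rank at most $k$ satisfies [7]

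$$\mathbf P\big(\|\Pi\boldsymbol\varepsilon\|_2>\sigma_0\{k^{1/2}+(2t)^{1/2}\}\big)\le e^{-t}, \tag{8}$$

which proves (7).

At most $p^k$ sets have $k_M=k$. Taking $t=k_M(\log p+x)$ in (7), the total probability is at most $\sum_{k\ge1}2e^{-kx}\le4e^{-x}$. □

Two lemmas lead to Theorems 3.2–3.4. Both assume (*C*1). Put

$$\phi(R)=b_0R^2/2+\lceil\nu-1\rceil\gamma R^\nu.$$

**Lemma 2.** *Fix $\boldsymbol\beta$, $R>0$ and a set $N$, and let $\pi_j=\min(1,|\beta_j|/R)$. There is a random vector $\boldsymbol\beta^\circ$ whose $j$th coordinate is nonzero with probability $\pi_j$ for each $j\in N$, and*

$$E^\circ F(\boldsymbol\beta^\circ)\le F(\boldsymbol\beta)+\phi(R)\sum_{j\in N}\pi_j(1-\pi_j),$$

*where $E^\circ$ averages over $\boldsymbol\beta^\circ$ with the data fixed. Consequently,*

$$F(\boldsymbol\beta)-V(S)\ge-\sum_{j\notin S}\{B\pi_j+\phi(R)\pi_j(1-\pi_j)\}. \tag{9}$$

*Proof.* Independently for each $j\in N$ with $|\beta_j|<R$, replace $\beta_j$ by $R\,\mathrm{sign}(\beta_j)$ with probability $\pi_j$, and by zero otherwise. The mean is unchanged. So this coordinate adds $\|X_j\|_2^2R^2\pi_j(1-\pi_j)/2n$ to the expected loss. It adds $\gamma R^\nu\pi_j(1-\pi_j^{\nu-1})$ to the expected Bridge penalty, and $1-\pi^{\nu-1}\le\lceil\nu-1\rceil(1-\pi)$ on $(0,1]$. This proves the first claim.

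For (9), take $N=S^c$ and use $F(\boldsymbol\beta^\circ)\ge V(S)-Bm_M$, where $M$ is the support of $\boldsymbol\beta^\circ$. □

**Lemma 3.** *Let $\kappa\le\kappa_j\le K_0\kappa$ for all $j$, and put $\bar T=\max_jT_j$. Suppose that, for some $\theta\in(0,1)$,*

$$F(\boldsymbol\beta)-V(S)\ge-\theta\sum_{j\notin S}h_j(|\beta_j|)\quad\text{for all }\boldsymbol\beta. \tag{10}$$

*Put $K_1=K_0/(1-\theta)$. Then $\mathcal E$ occurs if $K>K_1$ and*

$$(1-K_1/K)A_K>K_0\kappa+K_1B+(1+K_1)\phi(\bar T). \tag{11}$$

*Proof.* Since $A_K>0$, the estimator $\hat{\mathbf b}$ is unique. By (3), $\mathcal Q(\hat{\mathbf b})\le\mathcal Q_0:=V(S)+\sum_{j\in S}\kappa_j$. It suffices to show that every $\boldsymbol\beta$ with $\mathcal Q(\boldsymbol\beta)\le\mathcal Q_0$ has support $S$ and equals $\hat{\mathbf b}$.

For such a vector, let $\pi_j=\min(1,|\beta_j|/\bar T)$ and

$$\ell=\sum_{j\in S}(1-\pi_j),\qquad m=\sum_{j\notin S}\pi_j,\qquad H=\sum_{j\notin S}h_j(|\beta_j|).$$

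By (3), $H\ge\kappa m$ and

$$F(\boldsymbol\beta)-V(S)\le K_0\kappa\ell-H. \tag{12}$$

Together with (10), this gives $(1-\theta)H\le K_0\kappa\ell$. Hence $m\le K_1\ell$.

Every set $M$ satisfies

$$V(M)-V(S)\ge A_K(\ell_M-m_M/K)-Bm_M. \tag{13}$$

Indeed, $V(M\cup S)-V(S)\ge-Bm_M$. Also $V(M)-V(M\cup S)$ is nonnegative, and it is at least $A_K\ell_M$ whenever $\ell_M-m_M/K>0$.

Apply Lemma 2 with $R=\bar T$ and $N=\{1,\ldots,p\}$, and let $M$ be the support of $\boldsymbol\beta^\circ$. Then $E^\circ\ell_M=\ell$ and $E^\circ m_M=m$. Averaging (13) and using (12), we get

$$A_K(\ell-m/K)-Bm\le E^\circ F(\boldsymbol\beta^\circ)-V(S)\le K_0\kappa\ell+\phi(\bar T)(\ell+m).$$

Since $m\le K_1\ell$, this contradicts (11) unless $\ell=0$. So $\ell=m=0$, and $\boldsymbol\beta$ has support $S$. Now (12) gives $F(\boldsymbol\beta)\le V(S)$, whence $\boldsymbol\beta=\hat{\mathbf b}$. □

*Proof of Theorem 3.2.* (a) On $\mathcal E$, the minimizer $\hat{\mathbf b}$ minimizes both $F$ and $\mathcal Q$ among the vectors supported on $S$, and its coordinates in $S$ are nonzero. Subtracting the two stationarity equations gives $\nabla h_j(|\hat b_j|)=0$ for $j\in S$. By concavity, $h_j(|\hat b_j|)=\kappa_j$. Comparing with a vector that attains $V(M)$ yields

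$$V(S)+\sum_{j\in S}\kappa_j\le V(M)+\sum_{j\in M}\kappa_j.$$

Both bounds follow, since $V(M\cup S)\le V(S)$.

(b) If $\nu=1$, then $T_j^2=2a\kappa_j$. If $\nu>1$, the inequality $\gamma\nu T_j^{\nu-1}\le\lambda_j$ gives $\kappa_j\ge(\nu-1)\lambda_jT_j/\nu$. Moreover $T_j^2\le a\lambda_jT_j$ and $\gamma T_j^\nu\le\lambda_jT_j$. In both cases, $\phi(\bar T)\le C\kappa$ with $C=C(a,\nu,b_0,K_0)$.

Let $\nu_1=\min(\nu,2)$ if $\nu>1$, and $\nu_1=2$ if $\nu=1$. Then $\phi(s\bar T)\le Cs^{\nu_1}\kappa$ for $0<s\le1$. Fix $\theta\in(0,1)$ with $K_0/(1-\theta)<K$. Choose $s\le1$ with $Cs^{\nu_1-1}\le\theta/2$, and put $c_1=s\theta/2$.

With $R=s\bar T$, inequality (3) gives $\pi_j\le h_j(|\beta_j|)/(s\kappa)$. If $B\le c_1\kappa$, then $B+\phi(R)\le\theta s\kappa$, so (9) implies (10). Finally, (11) holds when $C_1$ is large enough. □

*Proof of Theorem 3.3.* By Theorem 3.1, for each fixed $K$ the two limits in (5) are equivalent to

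$$B/\lambda^2\to0\quad\text{and}\quad A_K/\lambda^2\to\infty\quad\text{in probability}. \tag{14}$$

By (*C*2), levels in $[c\lambda,(1+\delta)c\lambda]$ satisfy the requirements of Section 2.1 for large $n$. Uniformly over these levels, $\kappa_j=\{\mu_0+o(1)\}\lambda_j^2$, where $\mu_0=a\nu/(\nu+1)$.

Suppose that (14) holds with $K>1$. Choose $\delta>0$ and $K_0$ with $(1+\delta)^2<K_0<K$. Theorem 3.2(b), with $\kappa=\min_j\kappa_j$, gives stability.

Conversely, assume stability. Take $\lambda_j=(1+\delta)c\lambda$ on $S$ and $\lambda_j=c\lambda$ off $S$. By Theorem 3.2(a), with probability tending to one,

$$B\le\{\mu_0+o(1)\}c^2\lambda^2,\qquad A_{1+\delta}\ge\{\mu_0\delta(1+\delta)+o(1)\}c^2\lambda^2.$$

As $c$ is arbitrary, (14) holds with $K=1+\delta$. For common levels, the same argument applies with the bound $A_K\ge(1-K)\kappa$. □

*Proof of Theorem 3.4.* Choose $1/\tau<\theta_0<\theta<1-1/K$, and put $R=\theta_0\lambda$. Theorem 3.1 with $x=(\log p)^{1/2}$ shows that, with probability tending to one, $\Delta\le\lambda$ and $B\le R^2/2\le\phi(R)$.

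Each summand in (9) is then at most $\phi(R)\pi_j(2-\pi_j)$. As a function of $t=|\beta_j|$, this bound vanishes at zero and has derivative $\{2\phi(R)/R\}(1-t/R)_+$. By (*C*2) and $a\ge1$, we have $R\le T$ and $2\phi(R)/R\le\theta\lambda_*$ for large $n$. By (2), $\nabla h(t)\ge\lambda_*(1-t/T)_+$. Integration gives (10).

Now apply Lemma 3 with $K_0=1$, so that $K_1=1/(1-\theta)<K$. The right side of (11) is $O(\lambda^2)$, while $A_K^{1/2}\ge\{C^{1/2}-(1+K)^{1/2}\}\lambda$. Thus (11) holds for large $C$. □

For Section 4, let $\tilde{\mathbf b}$ be a least squares estimator supported on $S$. Define

$$\mathbf w=\mathbf X(\tilde{\mathbf b}-\hat{\mathbf b}),\qquad z_j=X_j'\mathbf w/n,\qquad\Xi=\max_{M\supsetneq S}\frac{\|(\Pi_M-\Pi_S)\boldsymbol\varepsilon\|_2^2}{nm_M}.$$

Put $z_{\max}=\max_{j\notin S}|z_j|$ and $\hat b_{\min}=\min_{j\in S}|\hat b_j|$. Under (*E*1), $E\Xi\le\sigma_0^2r_n^2$. Under (*E*2), (8) and the union bound used above give $\Xi=O_p(r_n^2)$. They also give $\Xi\le C\sigma_0^2\log p/n$ with probability tending to one when $p\to\infty$.

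Since $V(M)-V(M\cup S)\ge V(M)-V(S)$, the next lemma bounds both indices.

**Lemma 4.** *For every $M$, with $\ell=\ell_M$ and $m=m_M$, the difference $V(M)-V(S)$ is at least each of the following:*

(a) $\ell\rho(m)\hat b_{\min}^2/4-2m\{\Xi+z_{\max}^2/\rho(m)\}$, *if* $\rho(m)>0$;

(b) $(\nu-1)\gamma\big\{\ell\hat b_{\min}^\nu-\sum_{j\in M\setminus S}|z_j/(\gamma\nu)|^{\nu^*}\big\}-m\Xi/2$, *if $\nu>1$ and $\gamma>0$;*

(c) $-m\Xi/2-\gamma\|\tilde{\mathbf b}\|_\nu^\nu$.

*Proof.* The oracle residual is $\mathbf y-\mathbf X\hat{\mathbf b}=(I-\Pi_S)\boldsymbol\varepsilon+\mathbf w$. Hence, for $j\in S$, $z_j$ is a subgradient of $\gamma|\cdot|^\nu$ at $\hat b_j$.

Let $\boldsymbol\beta$ be supported on $M$, and put $\mathbf u=\boldsymbol\beta-\hat{\mathbf b}$ and $x=\|\mathbf X\mathbf u\|_2/n^{1/2}$. Expanding the square and using $(I-\Pi_S)\mathbf X\mathbf u=(\Pi_{M\cup S}-\Pi_S)\mathbf X\mathbf u$, we obtain

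$$F(\boldsymbol\beta)-V(S)\ge x^2/2-x(m\Xi)^{1/2}+\sum_{j\in S}D_j+\sum_{j\in M\setminus S}(\gamma|\beta_j|^\nu-z_j\beta_j),$$

where $D_j=\gamma|\beta_j|^\nu-\gamma|\hat b_j|^\nu-z_ju_j\ge0$.

For (a), the last sum is at least $-xz_{\max}\{m/\rho(m)\}^{1/2}$. Now use $x^2/2-xs\ge x^2/4-s^2$ and $x^2\ge\rho(m)\ell\hat b_{\min}^2$.

For (b), minimize separately over $x$ and over each $\beta_j$ in the last sum. Note also that $D_j=(\nu-1)\gamma|\hat b_j|^\nu$ for $j\in S\setminus M$.

For (c), use $V(M)\ge\|(I-\Pi_{M\cup S})\boldsymbol\varepsilon\|_2^2/2n$ and $V(S)\le F(\tilde{\mathbf b})$. □

*Proof of Theorem 4.1.* We have $\|\tilde{\mathbf b}-\boldsymbol\beta^*\|_\infty=O_p(r_n)$. Under (*E*1), this follows from $E\|\tilde{\mathbf b}-\boldsymbol\beta^*\|_2^2\le\sigma_0^2q/(n\rho_0)$. Under (*E*2), it follows from a union bound over the coordinates. So, with probability tending to one, $|\beta_j^*|/2\le|\tilde b_j|\le2|\beta_j^*|$ for all $j\in S$.

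Let $\mathbf g$ be the gradient of $\gamma\|\cdot\|_\nu^\nu$ at $\tilde{\mathbf b}$ in the coordinates of $S$. By (6), $\|\mathbf g\|_2=o_p(\lambda)$. From $F(\hat{\mathbf b})\le F(\tilde{\mathbf b})$ and convexity,

$$\rho_0\|\tilde{\mathbf b}-\hat{\mathbf b}\|_2^2\le\|\mathbf w\|_2^2/n\le2\|\mathbf g\|_2\|\tilde{\mathbf b}-\hat{\mathbf b}\|_2.$$

Thus $\|\tilde{\mathbf b}-\hat{\mathbf b}\|_2$ and $z_{\max}\le(b_0/n)^{1/2}\|\mathbf w\|_2$ are both $o_p(\lambda)$, and $\hat b_{\min}/\lambda\to\infty$ in probability. Use Lemma 4(a) for $m_M\le k_n$ and Lemma 4(c) otherwise. This gives

$$B\le2(\Xi+z_{\max}^2/\rho_0)+\gamma\|\tilde{\mathbf b}\|_\nu^\nu/k_n,\qquad A_K\ge\rho_0\hat b_{\min}^2/4-2K(\Xi+z_{\max}^2/\rho_0).$$

So (14) holds, and stability follows as in the proof of Theorem 3.3. □

*Proof of Theorem 4.2.* Put $s=\max_{j\notin S}\bar z_j^2/(4\gamma)$. Lemma 4(b) at $\boldsymbol\varepsilon=0$ gives $\bar B\le s$ and $\bar A_2\ge\gamma\min_{j\in S}\bar b_j^2-2s$. Apply Theorem 3.3 in case (ii). □

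*Proof of Theorem 4.3.* Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change between occurrences. All bounds on random quantities hold with probability tending to one. When $\gamma=0$, we have $\mathbf w=0$ and omit the terms involving $\gamma$. Note that $\kappa\asymp\lambda^2$.

*Step 1: the design.* Standard Gaussian bounds give (*C*1) with $b_0=2$, and place the eigenvalues of $\boldsymbol\Sigma=\mathbf X_S'\mathbf X_S/n$ in $[1/2,2]$. Set

$$s=\max(1,\nu^*/2),\qquad\delta=\xi/(2+2s),\qquad\eta=\min\{1/4,\ \delta/(5d)\}.$$

For $2\le k\le n$, the smallest singular value of an $n\times k$ standard Gaussian matrix is at most $t$ with probability at most $\{etn^{1/2}/(n-k+1)\}^{n-k+1}$ [6, Proposition A.3]. Take $k=q+\lfloor\eta n\rfloor\le n/2$ and $t=n^{(1-\delta)/2}$. A union bound gives

$$\mathbf P\{\rho(\eta n)<n^{-\delta}\}\le n^{\delta n/5}(2en^{-\delta/2})^{n/2}\to0.$$

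*Step 2: the oracle and part* (a). We use a leave-one-out argument. For $j\in S$, let $\mathbf b^{(j)}$ minimize $F$ among the vectors supported on $S$ whose $j$th coordinate is $\beta_j^*$. Its residual $\mathbf e^{(j)}$ does not depend on $X_j$, and $\|\mathbf e^{(j)}\|_2^2/2n\le F(\boldsymbol\beta^*)\le C(1+\gamma q)$. Hence

$$\max_{j\in S}|X_j'\mathbf e^{(j)}|/n\le C\{(1+\gamma q)\log n/n\}^{1/2}\to0.$$

In the coordinates of $S$, the gradient of $F$ at $\mathbf b^{(j)}$ vanishes except in position $j$. There its absolute value is at most $|X_j'\mathbf e^{(j)}|/n+C\gamma$. Strong convexity gives $\max_{j\in S}\|\hat{\mathbf b}-\mathbf b^{(j)}\|_2=o_p(1)$, and so $\|\hat{\mathbf b}-\boldsymbol\beta^*\|_\infty=o_p(1)$. The same argument with $\gamma=0$ applies to $\tilde{\mathbf b}$.

It follows that $\hat b_{\min}\ge d_1/2>T$, that $\|\hat{\mathbf b}\|_\nu^\nu\asymp\|\tilde{\mathbf b}\|_\nu^\nu\asymp q$, and that $\|\mathbf w\|_2^2/n=\mathbf z_S'\boldsymbol\Sigma^{-1}\mathbf z_S\asymp\gamma^2q$. The residual $\mathbf e=(I-\Pi_S)\boldsymbol\varepsilon+\mathbf w$ therefore has $\|\mathbf e\|_2^2/n\asymp\sigma_0^2+\gamma^2q$. Both $\mathbf e$ and $\mathbf w$ are independent of the irrelevant columns, so

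$$\max_{j\notin S}|X_j'\mathbf e|/n\asymp\Lambda_{\rm loc},\qquad z_{\max}^2\le C\gamma^2q\log p/n.$$

Local optimality fails if the first maximum exceeds $\lambda$. Since $\hat b_{\min}>T$, it holds if that maximum is less than $\lambda$ [10, Lemma 1]. This proves (a).

*Step 3: sufficiency in* (b). We first show that

$$z_{\max}^2/\rho(\eta n)\le C\gamma^2(q/n)n^\delta\log p=o(\gamma^2+\gamma\omega). \tag{15}$$

If $q/n\le n^{-2\delta}$, the middle expression is $o(\gamma^2)$. Otherwise $\omega\ge(q/n)^s\ge n^{-2\delta s}$, and the expression is at most $C\gamma n^{\delta-\xi}\log p=o(\gamma\omega)$. By Lemma 4(a), the sets with $m_M\le\eta n$ contribute at most $C\Lambda_{\rm glo}^2+o(\lambda^2)$ to $B$.

Now let $m=m_M>\eta n$. Given $(\mathbf X_S,\boldsymbol\varepsilon)$, we have $z_j=\|\mathbf w\|_2Z_j/n$ for $j\notin S$, with independent standard normal $Z_j$. For fixed $k$,

$$E|Z_j|^kI(Z_j^2>4L)\le e^{-L}E\big(|Z_j|^ke^{Z_j^2/4}\big)\le Cn/p.$$

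By Chebyshev's inequality, $\sum_{j\notin S}|Z_j|^{\nu^*}I(Z_j^2>4L)\le Cn$. Hence $\sum_{j\in M\setminus S}|Z_j|^{\nu^*}\le CmL^{\nu^*/2}$ simultaneously for all such $M$. Lemma 4(b) and (c) then give

$$\{V(S)-V(M)\}/m\le\Xi/2+C\gamma\min\{(qL/n)^{\nu^*/2},\ q/n\}.$$

Altogether, $B\le C\Lambda_{\rm glo}^2+o(\lambda^2)$.

If $\lambda\ge\Lambda_{\rm glo}$, then Lemma 4(a), (15) and $2q\le\eta n$ give $A_2\ge cn^{-\delta}-C\lambda^2\gg\lambda^2$. So Theorem 3.2(b) applies when $\lambda/\Lambda_{\rm glo}$ exceeds a large enough constant.

*Step 4: necessity in* (b). Condition on $(\mathbf X_S,\boldsymbol\varepsilon)$ and put $\mathbf v=\mathbf X\hat{\mathbf b}$, so that $0<\|\mathbf v\|_2^2\le Cnq$. For $j\notin S$, write $X_j=U_j\mathbf v/\|\mathbf v\|_2+X_j^\perp$ with $X_j^\perp$ orthogonal to $\mathbf v$. The $U_j$ are independent standard normal variables, independent of the $X_j^\perp$.

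Let $N$ be a set of $2n$ irrelevant indices, chosen using only the $U_j$. The kernel of $(X_j^\perp)_{j\in N}$ is a uniformly distributed $(n+1)$-dimensional subspace of $\mathbb R^N$, independent of $\mathbf U_N$. Let $\boldsymbol\zeta$ be the projection of $\mathbf U_N$ onto it. Then $\|\boldsymbol\zeta\|_2^2/\|\mathbf U_N\|_2^2\to1/2$ in probability. The vector $\boldsymbol\alpha=\|\mathbf v\|_2\boldsymbol\zeta/\|\boldsymbol\zeta\|_2^2$, extended by zeros, satisfies

$$\mathbf X\boldsymbol\alpha=\mathbf v,\qquad\|\boldsymbol\alpha\|_2^2\le Cnq/\|\mathbf U_N\|_2^2.$$

If $\nu\le2$, let $N$ index the $2n$ largest $|U_j|$. Since $\mathbf P(|U_j|\ge t)\ge e^{-t-t^2/2}$ and $L\ge\log4$, we have $\mathbf P(|U_j|\ge L^{1/2}/10)\ge3n/p$. By Chebyshev's inequality at least $2n$ indices pass this level, so $\|\mathbf U_N\|_2^2\ge cnL$. Hölder's inequality gives

$$\|\boldsymbol\alpha\|_\nu^\nu\le W:=Cn\{q/(nL)\}^{\nu/2}.$$

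If $\nu>2$, take $N$ fixed. Then $\|\boldsymbol\alpha\|_2^2\le Cq$, and the direction of $\boldsymbol\alpha$ is uniform in $\mathbb R^N$. Representing it by a normalized Gaussian vector and using the law of large numbers, we get

$$\|\boldsymbol\alpha\|_\nu^\nu\le Cn^{1-\nu/2}q^{\nu/2}\le W:=Cq.$$

For $t\in[0,1]$, the vector $(1-t)\hat{\mathbf b}+t\boldsymbol\alpha$ has the same fit as $\hat{\mathbf b}$. With $c_2=(d_1/2)^\nu$, it follows that

$$2nB\ge\gamma\big[\{1-(1-t)^\nu\}\|\hat{\mathbf b}\|_\nu^\nu-t^\nu W\big]\ge\gamma(c_2qt-t^\nu W).$$

Choose $t=\min[1,\{c_2q/(2W)\}^{1/(\nu-1)}]$. Then $B\ge c_2\gamma qt/(4n)\ge c\gamma\omega$ in both cases.

On $\mathcal E$, Theorem 3.2(a) gives $B\le\kappa\le a\lambda^2$, and Step 2 gives $\lambda^2\ge c\sigma_0^2\log p/n$. Hence, outside an event whose probability tends to zero, $\mathcal E$ implies $\lambda\ge c\Lambda_{\rm glo}$. This proves (b). □
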